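# Covering almost all of the weight set with quasi-polynomially many simplex bases per efficient extreme outcome, for a fixed number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weight set of a multiple objective linear program can be divided according to optimal simplex bases or according to efficient extreme outcomes. Under degeneracy, one outcome may have exponentially many bases. We show that few of them are needed to cover most of its weights. Consider a problem with $p$ objectives and $N$ inequalities, including the sign restrictions. For fixed $p$, all but a fraction $\varepsilon$ of the weights of any efficient extreme outcome are covered by $N^{O(\log N)}\varepsilon^{-3(p-1)}$ bases. No nondegeneracy or conditioning assumption is made, and the bases can be found by linear programming. For $p=3$ we also prove that the entire weight set is covered by $q\exp(O(\sqrt N\log^2N))$ bases, where $q$ is the number of efficient extreme outcomes. The first result extends the Kalai–Kleitman argument from lengths to volumes.

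*Keywords:* Multiple objective linear programming; Weight set decomposition; Degeneracy; Multiparametric programming; Kalai–Kleitman bound

## 1. Introduction

Consider the multiple objective linear program

$$\text{(MOLP)}\qquad \text{Vmax } Cx\quad\text{s.t. } x\in X=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\},$$

where $C$ is $p\times n$ with $p\ge2$, $A$ is $m\times n$, and $X$ is nonempty and compact. Let $Y=\{Cx\mid x\in X\}$ be the outcome set, and let $y^1,\dots,y^q$ be its efficient extreme points. We normalize weights to lie in the simplex $\Lambda=\{w\ge0\mid w_1+\dots+w_p=1\}$. The *cell* of an outcome $y$ is

$$\Lambda(y)=\{w\in\Lambda\mid \langle w,y\rangle\ge\langle w,y'\rangle\text{ for all }y'\in Y\}.$$

The *region* $\Lambda(B)$ of a feasible simplex basis $B$ consists of the weights $w\in\Lambda$ for which the tableau of $B$ passes the optimality test for the objective $w^{\mathrm T}Cx$.

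These notions lead to two decompositions of $\Lambda$. The older one, due to Gal and Nedoma [8] and Zeleny [17], uses regions. A region has at most $n$ inequalities besides those of $\Lambda$, and they can be read from one tableau. Parametric simplex methods continue to work this way [10,15].

The second decomposition, due to Benson and Sun [2,3], uses the cells $\Lambda(y^1),\dots,\Lambda(y^q)$. These cells have positive volume and disjoint interiors, and they cover $\Lambda$. There is thus exactly one piece for each efficient extreme outcome. Later work showed how to compute this decomposition through duality [7], and in output-polynomial time for fixed $p$ [5]. Bounds on the number of cells for structured problems are given and surveyed in [13].

It is natural to ask how many more pieces the first decomposition needs than the second. If a nondegenerate extreme point of $X$ maps to $y$, then $\Lambda(y)$ is a single region. A degenerate extreme point, however, may have exponentially many bases. A given tableau may then describe only a small part of the cell, a familiar difficulty in sensitivity analysis [9]. Perturbing $b$ need not help, since it can split one cell into exponentially many equal pieces (see Section 6). The question is whether a *good choice* of bases always exists.

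For $p=2$ the cell is an interval, and the diameter bound of Kalai and Kleitman [12] shows that quasi-polynomially many regions cover it. Their argument depends on the fact that an interval has only two ends. For $p\ge3$, the corresponding convex sets may have exponentially many facets. We know of no earlier general bound for this case that is better than exponential in $m+n$.

In this article we prove two such bounds. Define

$$\Phi(N,d,\varepsilon)=a^{35d^2\ln a}\,\varepsilon^{-3d},\qquad\text{where } a=2N+8d. \tag{1}$$

First, for every $p$, at most $\Phi(m+n,p-1,\varepsilon)$ regions cover all but a fraction $\varepsilon$ of the volume of any cell. For fixed $\varepsilon$, this bound remains quasi-polynomial when $p$ grows like a power of $\log(m+n)$. Second, for $p=3$, all of $\Lambda$ can be covered with a subexponential number of regions per cell, on average over the cells.

From [12] we take the alternative of either passing to a facet or discarding many constraints. The main new ingredient is a lemma on nested families of boxes. It makes this alternative available at almost every point of a parameter set of any dimension.

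Section 2 restates the question for a parametric linear system. Section 3 develops the basic step, and Section 4 uses it to build and validate the Basis Covering Algorithm. Section 5 treats exact covers for three objectives. Section 6 discusses computation and examples, and Section 7 contains concluding observations.

## 2. Preliminaries

Let $G$ be a matrix with $N\ge1$ columns, and let $h$ be an affine map on $\mathbb R^d$, where $d\ge1$. For $t\in\mathbb R^d$, consider the system

$$Gu=h(t),\qquad u\ge0. \tag{2}$$

A set $J\subseteq\{1,\dots,N\}$ is *independent* if the corresponding columns of $G$ are linearly independent. Its *region* $\Gamma(J)$ is the set of all $t$ for which (2) has a solution that vanishes outside $J$.

**Remark 1.** Let $\bar x$ be an extreme point of $X$ with $C\bar x=y$. Let the columns of $G$ be the outer normals of the inequalities of $X$ that are tight at $\bar x$, so that $N\le m+n$. Put $d=p-1$, use $t=(w_1,\dots,w_d)$ as coordinates on $\Lambda$, and set $h(t)=C^{\mathrm T}w$. By duality, a weight $w\in\Lambda$ lies in $\Lambda(y)$ exactly when (2) is feasible; compare [3, Eq. (A.1)].

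Since $G$ has rank $n$, an independent set $J$ extends to an independent set of size $n$. Taking the slacks of these $n$ inequalities as the nonbasic variables gives a feasible basis $B$ that represents $\bar x$. Moreover, $\Gamma(J)\cap\Lambda\subseteq\Lambda(B)\subseteq\Lambda(y)$. It therefore suffices to study covers by regions of (2).

We will simplify (2) by fixing some variables at zero and removing the sign restrictions of others. A *label* is a pair $(Z,F)$ of disjoint subsets of $\{1,\dots,N\}$. The remaining indices form a set $R$, and $|R|$ is the *size* of the label. Put

$$S(Z,F,t)=\{u\in\mathbb R^N\mid Gu=h(t),\ u_i=0\ (i\in Z),\ u_i\ge0\ (i\in R)\},$$

$$D(Z,F)=\{t\in\mathbb R^d\mid S(Z,F,t)\ne\emptyset\}.$$

The set $D(Z,F)$ is convex, since it is a projection of a polyhedron. The label is *valid at* $t$ if $S(Z,F,t)$ is nonempty and all of its points are nonnegative. It is *valid on* a set if it is valid at every point of that set. In particular, $(\emptyset,\emptyset)$ is valid wherever (2) is feasible. We write $Z+i$ for $Z\cup\{i\}$.

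**Lemma 1.** *Assume that $(Z,F)$ is valid at $t$.*

*(a) If $Z\subseteq Z'\subseteq Z\cup R$ and $t\in D(Z',F)$, then $(Z',F)$ is valid at $t$.*

*(b) If $I\subseteq R$ and $t\notin D(Z+i,F)$ for every $i\in I$, then $(Z,F\cup I)$ is valid at $t$.*

*(c) The set $F$ is independent. If the label has size zero, then $t\in\Gamma(F)$.*

**Proof.** Part (a) follows from $S(Z',F,t)\subseteq S(Z,F,t)$.

For (b), choose $u\in S(Z,F,t)$. By hypothesis, $u_i>0$ for all $i\in I$. Suppose that some $u'\in S(Z,F\cup I,t)$ has a negative coordinate in $I$. Move from $u$ towards $u'$ until a coordinate $i\in I$ first vanishes. The point reached belongs to $S(Z+i,F,t)$, which is impossible. Hence $S(Z,F\cup I,t)=S(Z,F,t)$.

For (c), a linear dependence among the columns in $F$ would give a line in $S(Z,F,t)$, but the nonnegative orthant contains no line. If $R=\emptyset$, any point of $S(Z,F,t)$ solves (2) and vanishes outside $F$. □

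## 3. Basic covering approach

By Lemma 1(c), our aim is to find labels of size zero that are valid on large sets. We will reduce the sizes of labels by repeatedly subdividing boxes. All boxes are closed and axis-parallel. With $a$ as in (1), set

$$\tau=2a^4,\qquad \kappa=d\tau^2,\qquad \theta=\frac a\tau=\frac1{2a^3},\qquad \gamma=1-\frac1{2d}.$$

The *children* of a box are the $\kappa^d$ congruent boxes obtained by dividing each side into $\kappa$ equal parts.

**Lemma 2.** *Let $L$ be a positive integer with $4dL\le a$, and let $E$ be a set of more than $\theta\kappa^d$ children of a box. Then there are subsets $E_1,\dots,E_L$ of $E$, each consisting of $2d$ boxes, with the following property. For each $k<L$, any convex set that meets every box in $E_k$ contains every box in $E_{k+1}$.*

**Proof.** After an affine change of coordinates, the children are the unit cubes centered at the points of $\{1,\dots,\kappa\}^d$. We identify each cube with its center. Divide every axis-parallel line of this grid into $\tau$ blocks of $s=d\tau$ consecutive points. Call a block *occupied* if it meets $E$.

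For each of the $2d$ signed coordinate directions $v$, and each grid line parallel to $v$, mark the points of $E$ in the last $2L$ occupied blocks in direction $v$. If the line has fewer occupied blocks, mark all of its points in $E$. The number of marked points is at most

$$2d\cdot\kappa^{d-1}\cdot 2Ls=\frac{4dL}{\tau}\,\kappa^d\le\theta\kappa^d.$$

Hence some point of $E$ is unmarked. Take this point as the origin.

In each direction $v$, at least $2L$ occupied blocks lie beyond the block of the origin. Choose a point of $E$ from the second, the fourth, …, and the $2L$th of them. Write the chosen points as $r_k(v)v$, numbered from the outside inwards. A full block separates consecutive chosen points, and a full block separates the innermost one from the origin. Therefore

$$s<r_k(v)<\kappa,\qquad r_{k+1}(v)\le r_k(v)-s\le(1-1/\tau)\,r_k(v). \tag{3}$$

Let $E_k$ consist of the $2d$ cubes with centers $r_k(v)v$.

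For $c\in\mathbb R^d$, put $\psi_k(c)=\max_v r_k(v)\langle c,v\rangle$. By (3), $\psi_k(c)\ge s\|c\|_\infty\ge\tau\|c\|_1$. Using (3) again,

$$\psi_{k+1}(c)\le(1-1/\tau)\,\psi_k(c)\le\psi_k(c)-\|c\|_1. \tag{4}$$

Now let a convex set contain a point $t^v$ of each cube in $E_k$, and let $t$ lie in a cube of $E_{k+1}$. From (4),

$$\max_v\langle c,t^v\rangle\ \ge\ \psi_k(c)-\tfrac12\|c\|_1\ \ge\ \psi_{k+1}(c)+\tfrac12\|c\|_1\ \ge\ \langle c,t\rangle .$$

This holds for every $c$. By the separation theorem, $t$ lies in the convex hull of the points $t^v$. □

**Lemma 3.** *Let a label of size $M\ge1$ be valid on a box $Q$, and let $E$ be a set of more than $\theta\kappa^d$ children of $Q$. Then some box in $E$ has a valid label of size at most $\gamma M$. Such a box and label can be found by testing at most $a^2$ linear systems for feasibility.*

**Proof.** Let $(Z,F)$ be the given label, and put $L=\lceil M/(2d)\rceil+1$. Then $4dL\le2N+8d=a$, so Lemma 2 provides $E_1,\dots,E_L$.

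Set $Z_1=Z$. Suppose that $k<L$ and that we have a label $(Z_k,F)$, with $Z_k\supseteq Z$, which has size $M-k+1$ and is valid on every box in $E_k$. Let $R_k$ be its set of remaining indices. For each $i\in R_k$, determine which boxes of $E_k$ meet $D(Z_k+i,F)$. There are two possibilities.

Suppose first that each of these sets is disjoint from some box of $E_k$. Since $E_k$ has $2d$ boxes, one box is disjoint from $D(Z_k+i,F)$ for all $i$ in a set $I\subseteq R_k$ with $|I|\ge|R_k|/(2d)$. By Lemma 1(b), the label $(Z_k,F\cup I)$ is valid on that box. Its size is at most $\gamma|R_k|\le\gamma M$, and we are done.

Otherwise, some $D(Z_k+i,F)$ meets every box of $E_k$. Being convex, it contains every box of $E_{k+1}$. Put $Z_{k+1}=Z_k+i$. Since $(Z,F)$ is valid on $Q$, Lemma 1(a) shows that $(Z_{k+1},F)$ is valid on these boxes, and we continue.

If the process reaches $k=L$, the label has size $M-\lceil M/(2d)\rceil\le\gamma M$, and any box of $E_L$ will do. The number of tests is at most $2dM(L-1)\le N(N+2d)\le a^2$. □

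**Remark 2.** The indices of $Z_k\setminus Z$ are fixed at zero without any further subdivision. One subdivision therefore pays for a fixed *fraction* of the remaining indices. Subdividing once for each index would give an exponential bound.

## 4. The Basis Covering Algorithm

Let $K\subseteq\mathbb R^d$ be a compact convex set with nonempty interior, and assume that (2) is feasible for every $t\in K$. We use a standard normalization; compare Betke and Henk [4].

**Lemma 4.** *By optimizing $2d$ linear functions over $K$, one can find affine coordinates in which $K\subseteq[0,1]^d$ and $\operatorname{vol}K\ge d^{-d}$.*

**Proof.** See Appendix A. □

Given $\varepsilon\in(0,1)$, put

$$\Delta=\lfloor2d\ln N\rfloor+1,\qquad k^*=\left\lceil\frac{4\Delta+d+\log_a(1/\varepsilon)}3\right\rceil .$$

**Basis Covering Algorithm**

- *Step 1.* Choose coordinates as in Lemma 4. Let $[0,1]^d$ be the only active box, and leave it unlabeled. Set $\mathcal J=\emptyset$ and $k=0$.
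- *Step 2.* Treat the children of each active box $Q$ as follows.
  - *2.1.* If $Q$ is unlabeled, discard the children that are disjoint from $K$. Give the label $(\emptyset,\emptyset)$ to those contained in $K$. Leave the others unlabeled.
  - *2.2.* If $Q$ is labeled, let $E$ be the set of its children. While $|E|>\theta\kappa^d$, use Lemma 3 to label one box of $E$, and remove that box from $E$. Give the label of $Q$ to the boxes that remain in $E$.
- *Step 3.* For each child whose label $(Z,F)$ has size zero, add $F$ to $\mathcal J$ and retire the child. The children that are neither retired nor discarded become the active boxes.
- *Step 4.* Increase $k$ by one. If $k<k^*$, go to Step 2. Otherwise return $\mathcal J$.

**Theorem 1.** *The algorithm returns at most $\Phi(N,d,\varepsilon)$ independent sets. Their regions cover a subset of $K$ of volume at least $(1-\varepsilon)\operatorname{vol}K$.*

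**Proof.** Every label that the algorithm assigns is valid on its box. By Lemma 1(c), the members of $\mathcal J$ are independent and their regions cover the retired boxes. Every uncovered point of $K$ therefore lies in a box that is active at termination.

Define the *rank* of a box with a label of size $M$ to be the least integer $\rho\ge0$ for which $M<\gamma^{-\rho}$. The rank is zero exactly when $M=0$. It is at most $\Delta$, because $\gamma^{-\Delta}\ge e^{\Delta/(2d)}>N$. Give unlabeled boxes the rank $\Delta+1$, and discarded boxes the rank zero.

No child has a greater rank than its parent. We claim that at most $\theta\kappa^d$ children of an active box have the same rank as their parent. For a labeled parent this follows from Step 2.2, since a label of size at most $\gamma M$ has a smaller rank. For an unlabeled parent, the children in question meet $K$ but are not contained in $K$. If there were more than $\theta\kappa^d$ of them, Lemma 2 with $L=2$ would show that $K$ contains one of them. This proves the claim.

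After $k$ iterations, let

$$\Psi_k=\sum_{Q\text{ active}}\theta^{\,1-\operatorname{rank}Q}\operatorname{vol}Q .$$

Then $\Psi_0=\theta^{-\Delta}$. Consider the term of one active box. Its children of the same rank contribute at most $\theta$ times this term, because they occupy at most a fraction $\theta$ of its volume. Its active children of smaller rank also contribute at most $\theta$ times this term, because of the exponent. Hence $\Psi_{k+1}\le2\theta\Psi_k=a^{-3}\Psi_k$.

Active boxes have rank at least one. Their total volume at termination is thus at most

$$\Psi_{k^*}\le a^{-3k^*}(2a^3)^{\Delta}\le a^{4\Delta-3k^*}\le\varepsilon a^{-d}\le\varepsilon\operatorname{vol}K .$$

It remains to count. The retired boxes have disjoint interiors, and each has volume at least $\kappa^{-dk^*}$. Since $\kappa=4da^8\le a^9$, we obtain $|\mathcal J|\le a^{9dk^*}$. Finally, as $a\ge10$,

$$9k^*\le 24d\ln N+3d+21+3\log_a(1/\varepsilon)\le35d\ln a+3\log_a(1/\varepsilon).$$

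This gives $|\mathcal J|\le\Phi(N,d,\varepsilon)$. □

**Theorem 2.** *Let $y$ be an efficient extreme outcome of problem (MOLP), let $\bar x$ be any extreme point of $X$ with $C\bar x=y$, and let $0<\varepsilon<1$. There are at most $\Phi(m+n,p-1,\varepsilon)$ feasible bases, all representing $\bar x$, whose regions cover at least a fraction $1-\varepsilon$ of the volume of $\Lambda(y)$. Consequently, at most $q\,\Phi(m+n,p-1,\varepsilon)$ regions cover at least a fraction $1-\varepsilon$ of $\Lambda$.*

**Proof.** Apply Theorem 1 to the system of Remark 1 with $K=\Lambda(y)$, and note that $\Phi$ increases with $N$. For the last assertion, do this for each of the $q$ cells. □

Theorem 1 also applies to the faces of the decision set.

**Theorem 3.** *Let $P$ be a polytope with $N$ facets, let $\pi$ be an affine map such that $\pi(P)$ has dimension $d\ge1$, and let $0<\varepsilon<1$. There are at most $\Phi(N,d,\varepsilon)$ faces of $P$ of dimension $d$ whose images cover at least a fraction $1-\varepsilon$ of the volume of $\pi(P)$. In particular, the image of some $d$-dimensional face has at least a fraction $1/(2\Phi(N,d,\frac12))$ of this volume.*

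**Proof.** Using the slacks of the facets as coordinates, write $P=\{u\in\mathbb R^N\mid G'u=b',\ u\ge0\}$. Identify the affine hull of $\pi(P)$ with $\mathbb R^d$. Adding the equations $\pi(u)=t$ gives a system of the form (2) that is feasible on $K=\pi(P)$.

If $J$ is independent for this system, then $\pi$ maps the face $\{u\in P\mid u_i=0\text{ for }i\notin J\}$ one-to-one onto $\Gamma(J)$. Apply Theorem 1, and omit the faces whose images have volume zero. The last assertion is obtained by taking $\varepsilon=\frac12$. □

**Remark 3.** Let $H$ be a $d$-dimensional efficient face of $Y$ with $d\ge1$. Theorem 3 applies to $P=\{x\in X\mid Cx\in H\}$. It shows that at most $\Phi(m+n,d,\varepsilon)$ efficient faces of $X$, on each of which $C$ is one-to-one, produce all but a fraction $\varepsilon$ of $H$.

## 5. Exact covers for three objectives

The Basis Covering Algorithm may leave uncovered a thin neighborhood of a convex curve. When $d=2$ and $K$ is a triangle, we can cover this neighborhood as well, at a greater cost. We replace boxes by finite groups of points. We also use the constraints that are tight at a single vertex, as in Kalai's subexponential simplex method [11].

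The groups are supplied by the same-type lemma of Bárány and Valtr [1]. We need its polynomial form, which is the planar case of a theorem of Bukh and Vasileuski [6].

**Lemma 5** [6]. *There is a constant $c_0$ with the following property. Let $X_1,\dots,X_k$, where $k\ge3$, be disjoint nonempty finite planar sets whose union has no three collinear points. Then there are subsets $X_i'\subseteq X_i$ with $|X_i'|\ge k^{-c_0}|X_i|$ such that, for distinct $i,j,l$, all triples in $X_i'\times X_j'\times X_l'$ have the same orientation.*

**Theorem 4.** *Let $d=2$ and $N\ge2$, and assume that (2) is feasible on a triangle $T_0$. Then $T_0$ is covered by $\exp(O(\sqrt N\log^2N))$ regions.*

**Proof.** We first pass to a finite set of points. Every region is closed, and it either lies in a line or is defined by at most $N$ linear inequalities. These lines and inequalities give at most $N2^N$ lines, which cut the interior of $T_0$ into $2^{O(N)}$ open pieces. Each piece is contained in or disjoint from each region.

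Form a set $\Omega_0$ by choosing one point from each piece, in such a way that no three among these points and the vertices of $T_0$ are collinear. Regions that cover $\Omega_0$ cover $T_0$. We will show that, for every nonempty $\Omega\subseteq\Omega_0$, some region contains at least a fraction

$$\beta=\exp(-O(\sqrt N\log^2N))$$

of $\Omega$. Choosing regions greedily then covers $\Omega_0$ with $O(N/\beta)$ regions.

We proceed in rounds. Throughout, we maintain a nonempty set $\Omega$, a label $(Z,F)$ and a triangle $T$ such that:

- the label is valid on $\Omega$;
- $\Omega\subseteq\operatorname{int}T$ and $T\subseteq D(Z,F)$;
- each vertex of $T$ belongs to $\Omega_0$ or is a vertex of $T_0$.

Initially the label is $(\emptyset,\emptyset)$ and $T=T_0$. Put $L=\lceil\sqrt N\rceil$ and $g=(6L+2)(L+1)$.

Let $\nu(Z)$ be the nullity of the matrix formed by the columns of $G$ outside $Z$. By Lemma 1(c), $F$ is independent. Hence, for $Z\subseteq Z'\subseteq Z\cup R$, a nonempty set $S(Z',F,t)$ contains no line and has an extreme point. At that point, $F$ and the indices of the other nonzero coordinates together form an independent set. It follows that

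$$t\in D(Z',F)\ \Longrightarrow\ t\in D(Z'+i,F)\text{ for at least }\nu(Z')\text{ indices }i\notin Z'\cup F. \tag{5}$$

*Stopping rule.* If $|\Omega|<g$, we stop, and some region contains at least a fraction $1/g$ of $\Omega$. We also stop if $\nu(Z)\le2L$. In that case, by Carathéodory's theorem, each point of $\Omega$ lies in $\Gamma(J)$ for a maximal independent subset $J$ of the complement of $Z$. Each such $J$ omits exactly $\nu(Z)$ indices of that complement. So one region contains at least a fraction $N^{-2L}$ of $\Omega$.

*Forming the groups.* Suppose that we have not stopped, and let $M$ be the size of the label. By (5), $M\ge\nu(Z)>2L$. Split $\Omega$ into $g$ parts of nearly equal size. Apply Lemma 5 to these parts and to the three vertices of $T$, regarded as singletons. We obtain $g$ *groups*, each containing at least $N^{-O(1)}|\Omega|$ points.

Choose a representative of each group. Divide the representatives into convex layers by repeatedly removing the vertices of their convex hull. We now define families of groups $E_0,\dots,E_L$ and a set $V$.

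*Case 1: every layer has at most $6L+2$ points.* There are then at least $L+1$ layers. Let $E_0,\dots,E_L$ correspond to the outermost $L+1$ of them, in order, and put $V=\emptyset$.

*Case 2: some layer has at least $6L+3$ points.* This layer is a convex polygon in the interior of $T$. The line through each of its edges has a vertex of $T$ strictly on its outer side. So one vertex $v$ of $T$ sees at least $2L+1$ edges. The edges seen from $v$ are consecutive, and they contain a path $z_0,\dots,z_{2L+1}$. For $i<j<l$, the point $z_j$ lies inside the triangle $vz_iz_l$. Let $E_k$ consist of the groups of $z_k$ and $z_{2L+1-k}$, and put $V=\{v\}$.

In both cases, each representative of $E_{k+1}$ lies inside a triangle spanned by points of $V$ and representatives of $E_k$. Containment in a triangle is determined by orientations. Lemma 5 therefore gives the following property for $k<L$.

> (∗) Choose any one point from each group of $E_k$. Then each group of $E_{k+1}$ lies in the interior of a triangle whose vertices are among the chosen points and the points of $V$.

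*Reducing the label.* Set $Z_0=Z$. Suppose that $k<L$, that $Z_k$ has been obtained by adding $k$ indices to $Z$, and that $D(Z_k,F)$ contains $V$ and all groups of $E_k$. By Lemma 1(a), $(Z_k,F)$ is valid on these groups.

Call a remaining index $i$ a *candidate* if $V\subseteq D(Z_k+i,F)$. In Case 1 there are $M-k$ candidates. In Case 2, (5) gives at least $\nu(Z_k)\ge\nu(Z)-k>L$ candidates.

If $D(Z_k+i,F)$ meets every group of $E_k$ for some candidate $i$, set $Z_{k+1}=Z_k+i$. By (∗) and convexity, the supposition then holds for $k+1$. If we reach $k=L$, we select any group of $E_L$.

If there is no such candidate, we select a group of $E_k$ that is disjoint from $D(Z_k+i,F)$ for as many candidates $i$ as possible. Their number is at least $(M-k)/(6L+2)$ in Case 1 and at least $L/2$ in Case 2. We add these candidates to $F$. By Lemma 1(b), the resulting label is valid on the selected group.

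In every event, since $M\le L^2$, the size of the label has fallen by at least

$$\min\Big\{\frac L2,\ \frac M{6L+2}\Big\}\ge\frac M{8L}.$$

Replace $\Omega$ by the selected group. If that group belongs to $E_0$, keep $T$. If it belongs to $E_k$ with $k\ge1$, apply (∗) to points of $D(Z_k,F)$ chosen from the groups of $E_{k-1}$. Replace $T$ by the triangle so obtained, which lies in $D(Z_k,F)$. Enlarging $F$ cannot shrink this set, so the three conditions are maintained. This completes the round.

There are at most $8L\ln N+1$ rounds, and each retains a fraction $N^{-O(1)}$ of $\Omega$. Together with the stopping rule, this gives the required bound on $\beta$. □

**Theorem 5.** *Let $p=3$ and $N=m+n$. Then $\Lambda$ is covered by the regions of $q\exp(O(\sqrt N\log^2N))$ feasible bases.*

**Proof.** The $q$ cells are convex polygons. Each has at most three sides on the boundary of $\Lambda$. Every other side is shared with another cell, two cells share at most one side, and the adjacency graph of the cells is planar. The cells therefore have at most $9q$ sides in total, and they can be divided into at most $9q$ triangles. Apply Remark 1 and Theorem 4 to each triangle. □

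## 6. Computational considerations and sample problem

When $K=\Lambda(y)$, every test in the Basis Covering Algorithm is a linear program. Step 1 needs $2d$ of them. A child in Step 2.1 needs at most $2^d+1$, one for intersection with $K$ and one for each corner. A child in Step 2.2 needs at most $a^2$. At most $2\Phi$ children are created, where $\Phi=\Phi(m+n,p-1,\varepsilon)$. For rational data, each program has size polynomial in the input length and in $\log\Phi$. For fixed $p$, the running time is therefore quasi-polynomial in the input length and polynomial in $1/\varepsilon$.

We state our examples as systems (2). Any such system with $n$ equations can be placed in a problem (MOLP) by taking

$$X=\{x\mid G^{\mathrm T}(x-e)\le0,\ 0\le x\le2e\},$$

where $e$ is the vector of ones, and choosing $C$ so that $C^{\mathrm T}w=h(w_1,\dots,w_d)$ on $\Lambda$. The cell of $Ce$ then consists of the weights for which (2) is feasible.

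Our sample problem is in the spirit of Murty's example [14], and it uses the tent map representation of a parabola found in [16]. Let $d=1$, $k\ge3$ and $g_0=t\in[0,1]$. For $j=1,\dots,k$, require

$$\alpha_j=2g_{j-1}-g_j\ge0,\qquad \beta_j=2-2g_{j-1}-g_j\ge0 .$$

Eliminating $g_1,\dots,g_k$ gives a system (2) in the $2k$ variables $\alpha_j,\beta_j$.

Suppose that ties are broken by maximizing $\sum_j4^{-j}g_j$, which corresponds to a small perturbation of $b$. The optimal value satisfies

$$V_k(t)=\tfrac14\max\{g+V_{k-1}(g)\mid g\le\min(2t,2-2t)\},\qquad V_0=0.$$

By induction, all slopes of $V_k$ lie strictly between $-1$ and $1$. So the unique maximizer has $g_j=\min(2g_{j-1},2-2g_{j-1})$ for every $j$. This rule selects $2^k$ regions, each an interval of length $2^{-k}$.

Much larger regions exist. Taking $g_1=\frac12$, $g_2=1$ and $g_3=\dots=g_k=0$ gives a basic solution that is feasible on all of $[\frac14,\frac34]$. The choice of bases is thus essential to our results.

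The sample problem also shows that $\varepsilon$ cannot be set to zero in Theorem 1. Add a second parameter $t'$ and the inequalities $0\le t'\le\sum_j4^{-j}g_j$, so that $N=2k+2$. By the recursion above, $V_k$ is the piecewise linear interpolant of $t(1-t)$ at the multiples of $2^{-k}$. The feasible parameters therefore form a polygon with $2^k+1$ vertices. Each region lies in this polygon and has at most $N$ vertices, so an exact cover needs more than $2^k/N$ regions. This is consistent with Theorem 5, since a cell with so many sides forces $q$ to be exponentially large.

Finally, the exponent in Theorem 1 must grow with $d$. On $K=[0,1]^d$, consider the system with $N=dk$ nonnegative variables given by

$$u_{j,i}-u_{j,i+1}=t_j-i/k,\qquad j=1,\dots,d,\quad i=1,\dots,k-1.$$

For each $j$, the columns of $u_{j,1},\dots,u_{j,k}$ sum to zero, so an independent set omits one of them. The equation $u_{j,i}=0$ forces $(i-1)/k\le t_j\le i/k$. Hence at least $(1-\varepsilon)(N/d)^d$ regions are needed.

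## 7. Concluding observations

1. For fixed $p$ and $\varepsilon$, the decomposition by bases needs only quasi-polynomially more pieces than the decomposition by outcomes, if a fraction $\varepsilon$ of each cell may be left out. This holds however degenerate the problem is.

2. For fixed $p$, every efficient extreme outcome has a single tableau that certifies its optimality on a fraction $(m+n)^{-O(\log(m+n))}$ of its cell. Such a tableau exists at every extreme point of $X$ that maps to the outcome.

3. The results have limits. Theorem 5 is an existence statement, and we prove no corresponding bound on exact covers for $p\ge4$. We have not shown that the factor $\ln a$ in the exponent of (1) is necessary. The constants in the Basis Covering Algorithm are also far too large for practical use.

## Appendix A

**Proof of Lemma 4.** For $j=1,\dots,d$ in turn, choose a nonzero linear function $f_j$ that vanishes on $\bar t^{\,i}-\underline t^{\,i}$ for all $i<j$. Let $\bar t^{\,j}$ maximize and $\underline t^{\,j}$ minimize $f_j$ over $K$.

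Since $K$ has nonempty interior, $f_j(\bar t^{\,j}-\underline t^{\,j})>0$. The matrix with entries $f_j(\bar t^{\,i}-\underline t^{\,i})$ is therefore triangular and nonsingular. Hence the functions

$$\frac{f_j(t-\underline t^{\,j})}{f_j(\bar t^{\,j}-\underline t^{\,j})},\qquad j=1,\dots,d,$$

are affine coordinates. In these coordinates $K\subseteq[0,1]^d$, and the vectors $\bar t^{\,i}-\underline t^{\,i}$ form a triangular matrix with unit diagonal. By convexity, $K$ contains the parallelepiped $\frac1d\sum_i[\underline t^{\,i},\bar t^{\,i}]$, whose volume is $d^{-d}$. □
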